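# Set covering and packing formulations of graph coloring: short proofs of the facet characterizations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hansen, Labbé and Schindl characterized several families of facets for two formulations of graph coloring whose variables are stable sets. We give short, self-contained proofs of these characterizations. For the covering formulation we assume, as they do, that each vertex lies in at least two maximal stable sets. We treat the facets with 0/1 coefficients and right hand side 1, and the chromatic number inequality of a vertex-critical graph. For the packing formulation of a non-complete graph, we determine which majority set cliques give facets. Their criterion, that the underlying vertex set be stable and of odd size, is proved for sets of at least four vertices. For sets of three vertices it has exceptions, which we describe completely.

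**Keywords:** Graph coloring, stable sets, facets, critical graphs

## 1 Introduction

A coloring of a graph $G=(V,E)$ is a partition of $V$ into stable sets, and the least number of classes in a coloring is the *chromatic number* $\chi(G)$. Mehrotra and Trick [MT96] compute it by covering $V$ with maximal stable sets, and their formulation is still used in exact algorithms, see e.g. [ZBFW26]. Hansen, Labbé and Schindl [HLS05] add a packing formulation and study both polytopes.

No single statement of [HLS05] is designated as the main theorem. We take its main result to be the facet characterizations announced in its abstract and conclusion, and we prove all of them:

1. If each vertex lies in at least two maximal stable sets, the covering constraint of a vertex defines a facet exactly when that vertex is not dominated (Proposition 3 of [HLS05]).
2. Under the same assumption, if $G$ is vertex-critical, the inequality requiring at least $\chi(G)$ stable sets defines a facet exactly when the complement of $G$ is connected (Proposition 4 of [HLS05]).
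3. If $G$ is not complete and $|X|\ge4$, the majority set clique of $X\subseteq V$ defines a facet exactly when $X$ is stable and $|X|$ is odd. The cases $|X|\le 3$ are settled as well (Propositions 7–9 of [HLS05]).

The equivalence in item 3 is stated in [HLS05] for $|X|\ge3$. It fails for $|X|=3$, already in the cycle on five vertices, so we prove a corrected statement in that case. Our numbering and this correction refer to the 2005 report, which we have not compared with the journal version.

We know of no proofs of these three statements other than those of [HLS05]. There, item 1 is derived from a lifting theorem of Cornuéjols and Sassano [CS89], applied in a bipartite incidence graph. A general criterion for a covering constraint to define a facet is also given by Balas and Ng [BN89]. Item 2 is derived from a lemma of Sassano [Sas89], through an auxiliary graph on the maximal stable sets. Necessity in item 3 uses two separate reductions to smaller sets, one for stability and one for parity.

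The proofs below use neither lifting nor these auxiliary graphs, and the only outside fact they need is the usual linear-algebra test for a facet. The two reductions are replaced by one count. Comparing tight solutions that differ by one exchange is a classical idea: it underlies Chvátal's theorem on critical edges [Chv75] and Sassano's lemma. The simplification comes from writing these solutions down directly in $G$.

Section 2 fixes the notation. Section 3 gives a brief proof that the linear relaxations are equivalent. Sections 4 and 5 treat the covering and packing polytopes, and Section 6 concludes. We do not revisit the rounding cuts or the computations of [HLS05].

## 2 Notations and formulations

The graph $G$ is finite and simple, with $V\neq\emptyset$, and $\overline G$ is its complement. We write $N(v)$ for the set of neighbors of $v$, and put $AN(v)=V\setminus(N(v)\cup\{v\})$. Adding or deleting one element of a set is denoted by $+$ or $-$.

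Let $\mathcal S$ be the family of nonempty stable sets. Its members of size at least 2 form $\mathcal S_2$, and its inclusionwise maximal members form $\mathcal S_{max}$. The members of $\mathcal S_{max}$ containing $v$ form $\mathcal S_v$. For a family $\mathcal A$, put $x(\mathcal A)=\sum_{S\in\mathcal A}x_S$. The three formulations have 0/1 variables and read as follows.

$$
\begin{aligned}
(Cov)\quad&\min\ x(\mathcal S_{max}) &&\text{s.t. } x(\mathcal S_v)\ge1 &&\forall v\in V,\\
(Part)\quad&\min\ x(\mathcal S) &&\text{s.t. } \sum_{S\in\mathcal S:\,v\in S}x_S=1 &&\forall v\in V,\\
(Pack)\quad&\max\ \sum_{S\in\mathcal S_2}(|S|-1)x_S &&\text{s.t. } \sum_{S\in\mathcal S_2:\,v\in S}x_S\le1 &&\forall v\in V.
\end{aligned}
$$

We identify a family with its incidence vector. Feasible solutions of $(Cov)$ and $(Pack)$ are called *covers* and *packings*, and their convex hulls are $P_{cov}$ and $P_{pack}$. A smallest cover has $\chi(G)$ members.

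Given a valid inequality, a feasible solution is *tight* if it satisfies the inequality with equality. A vector $a$ of weights on the variables is *balanced* if all tight solutions have the same total weight. When a tight solution exists, the codimension of the face in the ambient space equals the dimension of the space of balanced vectors. This gives the standard test.

**Facet test.** *A valid inequality with coefficient vector $c\ne0$ defines a facet of a full-dimensional 0/1 polytope if and only if it has a tight solution and every balanced vector is a multiple of $c$.*

## 3 The linear relaxations

Let $z(\cdot)$ be the optimal value when the variables are only required to be nonnegative. Adding the bounds $x_S\le1$ changes none of the three values. The next statement is Proposition 1 of [HLS05], and the thinning step in its proof is folklore.

**Proposition 1** *$z(Cov)=z(Part)=|V|-z(Pack)$.*

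**Proof.** Moving the weight of each stable set to a maximal one containing it turns a fractional partition into a fractional cover of equal value.

Conversely, take a fractional cover and treat the vertices one at a time. If the sets containing $v$ have total weight $t\ge1$, move the fraction $1-1/t$ of the weight of each such set $S$ to $S-v$, discarding it if $S-v$ is empty. Now $v$ is covered with weight 1, the coverage of the other vertices is unchanged, and the value has not increased. We end with a fractional partition.

Finally, the singleton variables of $(Part)$ are the slack variables of $(Pack)$. Summing the equations of $(Part)$ gives $\sum_S|S|x_S=|V|$, that is, $x(\mathcal S)=|V|-\sum_{S\in\mathcal S_2}(|S|-1)x_S$. ■

## 4 Facets of the set covering polytope

In this section we make the standing assumption of [HLS05]:

**(H)** *Each vertex lies in at least two maximal stable sets.*

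Then $\mathcal S_{max}$ and all the families $\mathcal S_{max}-S$ are covers, so $P_{cov}$ is full-dimensional.

### 4.1 Right hand side 1

A vertex $w$ *dominates* $v$ if $N(v)\subsetneq N(w)$. If $N(v)\subseteq N(w)$, a maximal stable set containing $w$ has no neighbor of $v$, so it contains $v$. If instead some $u$ lies in $N(v)\setminus N(w)$, a maximal stable set containing $\{u,w\}$ avoids $v$. Thus $N(v)\subseteq N(w)$ is equivalent to $\mathcal S_w\subseteq\mathcal S_v$, and

$$w\text{ dominates }v\iff\mathcal S_w\subsetneq\mathcal S_v. \tag{1}$$

**Proposition 2** *Assume (H). The inequality $x(\mathcal S_v)\ge1$ defines a facet of $P_{cov}$ if and only if $v$ is not dominated. No other inequality of the form $x(\mathcal A)\ge1$ defines a facet.*

**Proof.** *Necessity.* Let $x(\mathcal A)\ge1$ define a facet. Since $\mathcal S_{max}\setminus\mathcal A$ is not a cover, $\mathcal A$ contains some $\mathcal S_w$. For any such $w$, all tight covers satisfy $x(\mathcal S_w)=1$, so $\mathcal A=\mathcal S_w$ by the facet test. By (1), this proves both necessity and the last assertion.

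*Sufficiency.* Let $v$ be undominated, let $a$ be balanced, and put $\mathcal R=\mathcal S_{max}\setminus\mathcal S_v$. A vertex $w$ missed by $\mathcal R$ has $\mathcal S_w\subseteq\mathcal S_v$, hence $\mathcal S_w=\mathcal S_v$ by (1). So $\mathcal R+S$ is a tight cover for every $S\in\mathcal S_v$, and $a$ is constant on $\mathcal S_v$.

Given $T\in\mathcal R$, choose $S\in\mathcal S_v$ containing the stable set $(T\setminus N(v))+v$. By (H), each vertex of $T\cap N(v)$ lies in a second maximal stable set, and that set avoids $v$. Hence $\mathcal R+S-T$ is still a tight cover, which gives $a_T=0$. The facet test applies. ■

### 4.2 Critical graphs

The graph $G$ is *$\chi$-critical* (or vertex-critical) if $\chi(G-v)=\chi(G)-1$ for all $v\in V$.

**Proposition 3** *Assume (H), and let $G$ be $\chi$-critical. The inequality $x(\mathcal S_{max})\ge\chi(G)$ defines a facet of $P_{cov}$ if and only if $\overline G$ is connected.*

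**Proof.** The tight covers are the smallest ones.

*Necessity.* Suppose $U\ne V$ is the vertex set of a component of $\overline G$. Each stable set lies inside $U$ or is disjoint from it. Let $\mathcal A$ consist of the members of $\mathcal S_{max}$ inside $U$. A smallest cover uses as few members of $\mathcal A$ as are needed to cover $U$, so the incidence vector of $\mathcal A$ is balanced. Since $\emptyset\ne\mathcal A\ne\mathcal S_{max}$, the facet test fails.

*Sufficiency.* Let $a$ be balanced and $v\in V$. By criticality, some family $\mathcal R$ of $\chi(G)-1$ maximal stable sets of $G$ covers $V-v$. It misses $v$, being too small to cover $V$. So $\mathcal R+S$ is a tight cover for every $S\in\mathcal S_v$, and $a$ has a constant value $\lambda_v$ on $\mathcal S_v$. Two vertices $u,v$ adjacent in $\overline G$ lie in a common maximal stable set, so $\lambda_u=\lambda_v$. As $\overline G$ is connected, $a$ is constant, and the facet test applies. ■

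The same argument shows more. For every $\chi$-critical graph, with or without (H), the balanced vectors are exactly those which are constant on the maximal stable sets of each component of $\overline G$. If $\overline G$ has $q$ components, the smallest covers therefore span a face of dimension $|\mathcal S_{max}|-q$.

## 5 Facets of the set packing polytope

In this section $G$ is not complete, so that $\mathcal S_2\neq\emptyset$. Assumption (H) is not needed. The polytope $P_{pack}$ contains 0 and the unit vectors, so it is full-dimensional.

A *clique* will mean a family of pairwise intersecting members of $\mathcal S_2$, that is, a clique of the conflict graph of [HLS05]. A clique $\mathcal C$ is maximal exactly when each $T\in\mathcal S_2\setminus\mathcal C$ is disjoint from some member of $\mathcal C$. In particular, maximal cliques are nonempty. We include the standard proof of Padberg's criterion.

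**Proposition 4** [Pad73] *For $\mathcal C\subseteq\mathcal S_2$, the inequality $x(\mathcal C)\le1$ defines a facet of $P_{pack}$ if and only if $\mathcal C$ is a maximal clique.*

**Proof.** The inequality is valid exactly when $\mathcal C$ is a clique, and we may assume $\mathcal C\neq\emptyset$. If some $T\in\mathcal S_2\setminus\mathcal C$ meets all members of $\mathcal C$, every tight packing has $x_T=0$, and the facet test fails.

Now let $\mathcal C$ be maximal and $a$ balanced. The packings $\{S\}$ with $S\in\mathcal C$ are tight, so $a$ is constant on $\mathcal C$. For $T\notin\mathcal C$, take $S\in\mathcal C$ disjoint from $T$. Both $\{S\}$ and $\{S,T\}$ are tight, so $a_T=0$. ■

### 5.1 Majority set cliques

For a nonempty set $X\subseteq V$, the *majority set clique* is

$$\mathcal C_X=\{S\in\mathcal S_2:\ |S\cap X|>|X|/2\}.$$

We abbreviate $\mathcal C_{\{v\}}$ to $\mathcal C_v$. By Proposition 4, it remains to decide which of these cliques are maximal. We begin with $|X|=1$, which is the subject of Propositions 7 and 8 of [HLS05].

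**Proposition 5** *The clique $\mathcal C_v$ is maximal if and only if either $AN(v)$ is not stable, or $AN(v)=\{w\}$ and $AN(w)=\{v\}$ for some vertex $w$.*

**Proof.** Each pair $\{v,w\}$ with $w\in AN(v)$ belongs to $\mathcal C_v$, and each member of $\mathcal C_v$ contains such a pair. So $\mathcal C_v$ fails to be maximal exactly when some $T\in\mathcal S_2$ avoids $v$ and contains $AN(v)$.

No such $T$ exists if $AN(v)$ is not stable. If $AN(v)$ is stable of size at least 2, take $T=AN(v)$. If it is empty, take any $T\in\mathcal S_2$. If $AN(v)=\{w\}$, such a $T$ exists exactly when $AN(w)\ne\{v\}$. ■

**Proposition 6** *Let $X\subseteq V$.*

*(a) If $X$ is stable and $|X|\ge3$ is odd, then $\mathcal C_X$ is maximal.*

*(b) If $|X|\ge4$ and $\mathcal C_X$ is maximal, then $X$ is stable and $|X|$ is odd.*

*(c) Suppose that $|X|=2$, or that $|X|=3$ and $X$ is not stable. Then $\mathcal C_X$ is maximal if and only if, for some $v\in X$, the clique $\mathcal C_v$ is maximal and $AN(v)\subseteq X$. In that case $\mathcal C_X=\mathcal C_v$.*

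**Proof.** (a) If $T\in\mathcal S_2\setminus\mathcal C_X$, then $X\setminus T$ is a member of $\mathcal C_X$ disjoint from $T$.

(b) Put $k=\lfloor|X|/2\rfloor\ge2$. As $\mathcal C_X\neq\emptyset$, there is a stable set $Y\subseteq X$ with $|Y|=k+1$. For $v\in Y$, the set $Y-v$ lies in $\mathcal S_2\setminus\mathcal C_X$, so some member of $\mathcal C_X$ avoids it. That member has at least $k+1$ vertices in $(X\setminus Y)+v$, a set of size $|X|-k\le k+1$. Hence $|X|=2k+1$ and $(X\setminus Y)+v$ is stable. This holds for every $v$ in the stable set $Y$, so $X$ is stable.

(c) If $AN(v)\subseteq X$ for some $v\in X$, each member of $\mathcal C_v$ has at least two vertices in $X$. Thus $\mathcal C_v\subseteq\mathcal C_X$, with equality when $\mathcal C_v$ is maximal.

Conversely, some $v\in X$ lies in all members of $\mathcal C_X$: take either vertex if $|X|=2$, and the vertex outside a chosen edge of $X$ if $|X|=3$. If $\mathcal C_X$ is maximal, it therefore equals $\mathcal C_v$. Each pair $\{v,w\}$ with $w\in AN(v)$ then belongs to $\mathcal C_X$, which forces $w\in X$. ■

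**Example.** Let $G$ be the cycle with vertices $1,2,3,4,5$ in this order, and let $X=\{1,3,4\}$. Then $\mathcal C_X=\{\{1,3\},\{1,4\}\}$. The other members of $\mathcal S_2$ are $\{2,4\}$, $\{2,5\}$ and $\{3,5\}$, and each is disjoint from a member of $\mathcal C_X$. So $\mathcal C_X$ is maximal, although 3 and 4 are adjacent.

This contradicts Proposition 9 of [HLS05] as stated. The proof given there deletes a vertex from a stable set of size $(|X|+1)/2$. When $|X|=3$ this leaves a singleton, which is not in $\mathcal S_2$. By part (c), every exception is a constraint of $(Pack)$ itself. The conclusion drawn in [HLS05] therefore stands: all further majority set facets come from stable sets of odd size at least 3.

### 5.2 Further maximal cliques

Part (a) is the familiar complementation argument for intersecting families, and it applies more widely.

**Proposition 7** *Let $X$ be stable, and let $\mathcal F$ be a family of pairwise intersecting subsets of $X$, each of size at least 2. Suppose that $\mathcal F$ contains $Y$ or $X\setminus Y$ for every $Y\subseteq X$. Then $\{S\in\mathcal S_2: S\cap X\in\mathcal F\}$ is a maximal clique.*

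**Proof.** The family is a clique because $\mathcal F$ is intersecting. If $T\in\mathcal S_2$ is not a member, then $X\setminus T$ is a member disjoint from $T$. ■

For instance, let $|X|=2k+1\ge5$. Start from the subsets of $X$ of size at least $k+1$, and replace one set $Y$ of size $k+1$ by $X\setminus Y$. The new set has $k\ge2$ vertices, and $Y$ was the only member disjoint from it. So Proposition 7 applies, and we recover Proposition 10 of [HLS05].

## 6 Conclusion

Under (H), both characterizations for the covering polytope come from one construction: a fixed family $\mathcal R$ is completed to a tight cover by any maximal stable set through a given vertex. For the packing polytope, the characterization of majority set cliques with $|X|\ge4$ follows from taking complements inside $X$. The exceptions for $|X|=3$ arise because singletons are not variables of the formulation, and they give no additional facets.
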